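# The Price of Caching in Block Frank-Wolfe Optimization of Structured SVMs

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how much the gap-based caching rule of Osokin et al. (2016) can slow down the block-coordinate Frank-Wolfe (BCFW) algorithm on a structured SVM with $n$ training objects. Their convergence bound exceeds the cache-free bound by a factor of order $n^2$. We consider uniform sampling and fixed cache parameters, with the gaps recomputed once per constant number of passes. First, we reduce the factor to $O(n)$ when the recomputations are periodic, and to $O(n^{2/3})$ when they occur at random times. Second, for both schedules and for local cache parameter $F\le 1/2$, we construct a problem on which the cached algorithm needs, with high probability, $n^{2/3}/\ln^2 n$ passes to divide the dual suboptimality by four. BCFW without a cache needs $O(\ln^3 n)$ passes. Thus caching can increase the number of oracle calls polynomially, and for the random schedule the factor $n^{2/3}$ is optimal up to logarithms.

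## 1. Introduction

Training a structured support vector machine (SSVM) requires many calls to a maximization oracle, and these calls often dominate the running time. The BCFW algorithm of Lacoste-Julien et al. (2013) makes one call per iteration, on a randomly chosen training object.

Osokin et al. (2016) proposed to skip the call whenever a previously returned output is good enough. Their test compares the gap of the cached output with a local threshold and a global threshold, both computed from outdated duality gaps. An occasional full pass, which we call a *refresh*, updates these gaps. In their experiments the cache always saved oracle calls. Their Theorem 3, however, allows a slowdown of order $n^2$. We ask how far this factor can be improved.

First, we analyze the local threshold, which their proof does not use. The global threshold protects the algorithm when many blocks have a significant gap. When few do, a randomly timed refresh is likely to catch them, and the local threshold forces a good step. The two effects balance at $n^{2/3}$.

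Second, we show that this balance is attained. Our example uses the published algorithm with its usual initialization, a cache that never evicts, and arbitrary tie-breaking. It covers the parameter values recommended by Osokin et al.

**Contributions.** For uniform sampling, fixed cache parameters, and one refresh per constant number of passes, we prove:

1. a slowdown factor $O(n)$ for periodic refreshes and $O(n^{2/3})$ for random refreshes;
2. a lower bound $\Omega(n^{2/3}/\ln^5 n)$ on this factor for both schedules, when $F\le1/2$.

Section 2 reviews the algorithm. Section 3 states the results and discusses related work. The proofs are in the supplementary material.

## 2. Background

### 2.1. Structured SVM and block gaps

Object $i\in[n]$ has a finite set of outputs $y$, with feature differences $\psi_i(y)$ and losses $L_i(y)\ge0$. Both vanish on the ground truth. Given the regularization parameter $\lambda$, we call
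$$(a,b)=\big(\psi_i(y)/(n\sqrt\lambda),\ L_i(y)/n\big)$$
a *corner* of block $i$. The SSVM dual minimizes
$$f=\tfrac12\|w\|^2-\sum_i\ell_i,\qquad w=\sum_i w_i,$$
where each $(w_i,\ell_i)$ lies in the convex hull of the corners of block $i$.

The *score* of a pair $(a,b)$ is $b-\langle w,a\rangle$. The *gap* of a corner is its score minus the score of $(w_i,\ell_i)$. The oracle returns a corner with the largest gap, breaking ties by any fixed rule. This largest gap is the block gap $g_i$. By convexity, $\sum_i g_i\ge h:=f-\min f$.

Let $D_i$ be the diameter of the set of vectors $a$ of block $i$. The total curvature constant is $C=\sum_iD_i^2$. We write $h_k$ for the suboptimality after $k$ iterations, and set $K=C+h_0$. A *pass* consists of $n$ iterations.

### 2.2. BCFW with caching

We restate Algorithm 5 of Osokin et al. (2016), with uniform sampling and parameters $F,\nu\in(0,1]$. Each block starts at its ground truth, which is the only element of its cache. The recorded gaps $\bar g_i$ and $\bar g$ start at $+\infty$.

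> **One iteration.**
> 1. If a refresh is due, set $\bar g_i:=g_i$ for all $i$, and set $\bar g:=\sum_i g_i$.
> 2. Select $i$ uniformly at random. Find its best cached corner, whose gap is the *cache gap* $\hat g_i$.
> 3. If $\hat g_i\ge\max\{F\bar g_i,\ \nu\bar g/n\}$, use this corner (a *hit*).
> 4. Otherwise (a *miss*), use the oracle's corner, add it to the cache, and set $\bar g_i:=g_i$.
> 5. Move block $i$ towards the chosen corner by exact line search. Do not move if its gap is zero.

We consider two schedules with integer period $P$. The *periodic* schedule refreshes before iterations $P+1,2P+1,\dots$. The *random* schedule refreshes before each iteration independently with probability $1/P$. A refresh costs $n$ oracle calls. Osokin et al. use the periodic schedule with $P=10n$, $F=1/4$ and $\nu=1/100$.

### 2.3. Known convergence rates

We compare guarantees of the form
$$\mathbb E h_k\le \Gamma\,\frac{n(C+h_0)}{k}\qquad\text{for all }k\ge1. \tag{1}$$

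**Theorem 1** (Lacoste-Julien et al., 2013, Theorem 2; Osokin et al., 2016, Theorem 3). *BCFW without a cache satisfies (1) with $\Gamma=2$. BCFW with caching satisfies (1) with $\Gamma=2n^2/\nu^2$.*

The *price of caching* $\Gamma^*(n)$ is the smallest $\Gamma$ for which the cached algorithm satisfies (1) on all SSVMs with $n$ objects.

## 3. The price of caching

### 3.1. Upper bounds

**Motivation.** Suppose that $m$ blocks share the gap and the curvature equally. Hits that barely pass the global threshold decrease $f$ by about $(\nu m/n)^2h^2/C$ per pass. A refresh raises the local thresholds and forces a good step, which gains about $h^2/(mC)$. This one step may transfer the gap to other blocks, whose local thresholds are low. With one refresh per pass, the two gains are equal at $m=(n/\nu)^{2/3}$.

**Convergence.** The next theorem shows that nothing worse happens under the random schedule. The proof is in Appendix B.

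**Theorem 2.** *Let $F,\nu\in(0,1]$. On every SSVM, BCFW with caching and uniform sampling satisfies (1) with*

*(a) $\Gamma=2P/F^2$ under either schedule;*

*(b) $\Gamma=2^{11}(P/\nu)^{2/3}/F^2$ under the random schedule.*

The main observation is that a block with a small true gap always misses. Until a block with a significant gap is selected, the iterates are therefore independent of the refresh times.

**Related work.** To our knowledge, Theorem 3 of Osokin et al. (2016) is the best previous bound for this algorithm. It treats the cache as an oracle with multiplicative error, following Lacoste-Julien et al. (2013). Braun et al. (2017) showed that a related threshold rule costs only a constant factor in the batch setting. The block methods of Bomze et al. (2023) and Braun et al. (2024) use exact oracles.

### 3.2. Lower bound

**Motivation.** Turning the calculation above into an example meets two difficulties. Every useful corner stays in the cache, so it must be useful only once. Also, the poor cached corners must keep passing the threshold for a long time, although the algorithm is optimizing over them. Appendix C gives a construction with both properties, and Appendix D analyzes it.

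**Theorem 3.** *Fix $F\in(0,1/2]$, $\nu\in(0,1]$ and an integer $T\ge1$. Use uniform sampling and either schedule with $P=Tn$. For every large $n$, there is an SSVM with $n$ objects and at most six outputs per object such that:*

*(a) With probability $1-o(1)$, BCFW with caching has $h_k\ge h_0/4$ at $k=\lfloor n^{5/3}/\ln^2n\rfloor$, and a fraction $1-o(1)$ of these $k$ iterations call the oracle.*

*(b) $C=O(h_0\ln^3n)$. Hence BCFW without a cache reaches $\mathbb Eh_k\le h_0/100$ with $O(n\ln^3n)$ oracle calls.*

Substituting this example into (1) and using Theorem 2 gives the following.

**Corollary 1.** *Under the assumptions of Theorem 3, $\Gamma^*(n)=\Omega(n^{2/3}/\ln^5n)$. Moreover, $\Gamma^*(n)=O(n^{2/3})$ for the random schedule and $\Gamma^*(n)=O(n)$ for the periodic schedule.*

**Interpretation.** The exponent for the random schedule is $2/3$. For the periodic schedule, we only locate it in $[2/3,1]$.

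The example is asymptotic in $n$ and concerns a constant relative accuracy. It does not exclude better bounds that hold only for much larger $k$. It also uses the fact that a refresh records gaps without caching outputs, as in the published pseudocode.

**Recommendation.** The slowdown disappears if each iteration ignores the cache with probability $1/T$. The proof of Theorem 2(a) then gives $\Gamma=2T$. In expectation, these forced calls are no more numerous than those already spent on refreshes.

**Related work.** Caching for SSVM was used by Joachims et al. (2009) in cutting-plane methods and by Shah et al. (2015) in BCFW. The latter interleave exact passes with cached passes, a safeguard similar to the one above. Our construction uses the classical zigzagging of Frank-Wolfe (Canon and Cullum, 1968) as a component. We know of no earlier lower bound for the gap-based cache criterion.

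# Supplementary Material

**Outline.** Appendix A collects standard descent estimates. Appendix B proves Theorem 2. Appendix C constructs the example, and Appendix D proves Theorem 3.

## A. Descent estimates

**Lemma 1.**

*(a) A step that changes $w$ by $\Delta w$ decreases $f$ by at least $\frac12\|\Delta w\|^2$.*

*(b) Suppose that each block $i$, if selected, would use a corner with gap at least $x_i\ge0$. If $\sum_ix_i\ge S$ with $0\le S\le K$, the expected decrease is at least $S^2/(2nK)$.*

*(c) While block $i$ is not updated, $g_i$ is a $D_i$-Lipschitz function of $w$.*

*(d) Let $A\ge h_0$. Suppose that each of $j$ disjoint stretches of iterations has conditional expected decrease at least $h^2/A$, where $h$ is the suboptimality at its start. Then afterwards $\mathbb Eh\le A/(j+1)$.*

*Proof.* For a corner $(a,b)$ with gap $x$, a step of size $\gamma$ gains $\gamma x-\frac{\gamma^2}2\|a-w_i\|^2$. The line search chooses $\gamma$ with $\gamma\|a-w_i\|^2\le x$, which gives (a). Comparing it with $\gamma=S/K$ in every block and averaging gives (b).

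For (c), $g_i$ is a maximum of affine functions of $w$ whose gradients have norm at most $D_i$. For (d), Jensen's inequality shows that each stretch increases $1/\mathbb Eh$ by at least $1/A$, and other iterations do not decrease it. ∎

Whether an iteration hits or misses, the corner it uses has gap at least
$$\min\big\{g_i,\ \max\{F\bar g_i,\ \nu\bar g/n\}\big\}. \tag{2}$$

## B. Proof of Theorem 2 (convergence of BCFW with caching)

**Part (a).** Immediately after a refresh, the quantity (2) is at least $Fg_i$. By Lemma 1(b), that iteration gains at least $F^2h^2/(2nK)$ in expectation. Under the periodic schedule, $\lfloor(k-1)/P\rfloor$ of the first $k$ iterations are of this kind. Under the random schedule, each iteration is of this kind with probability $1/P$. Lemma 1(d) gives the claim in both cases.

**Part (b).** If $P\nu^2<1$, then $P<(P/\nu)^{2/3}$ and part (a) suffices. Otherwise let $W=\lceil(P\nu^2)^{1/3}\rceil$, so that
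$$W\le P,\qquad W^2/\nu^2\le4(P/\nu)^{2/3},\qquad P/W\le(P/\nu)^{2/3}. \tag{3}$$
Fix a state with suboptimality $h>0$. Number the next iterations $1,\dots,W$, and let $\mathcal D$ be their total expected decrease. Put
$$\tau=\frac{\nu h}{4n},\qquad \Pi=\frac{h^2}{32WnK}.$$

Run BCFW without a cache from the same point, with the same selected blocks. Call an iteration of this run *heavy* if its selected block has gap at least $\tau$. Let $J$ be the first iteration that is heavy or that brings the total decrease above $\Pi$. This run and $J$ are independent of the refresh times.

The cached run has the same iterates up to the start of iteration $J$. Indeed, until then the suboptimality exceeds $h/4$. Since $\bar g$ always bounds the current suboptimality, the global threshold is at least $\tau$. Every iteration that is not heavy is therefore a miss. For the same reason, the runs also agree after iteration $J$ if it is not heavy.

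At least one of the following three cases holds.

*Case 1: with probability at least $1/4$, $J\le W$ and $J$ is not heavy.* Then $\mathcal D\ge\Pi/4=h^2/(128WnK)$.

*Case 2: with probability at least $1/4$, $J\le W$ and $J$ is heavy.* For $j\le J$, let $N_j$ be the number of blocks with gap at least $\tau$ before iteration $j$. For $j>J$, let $N_j=0$. Then $\sum_{j\le W}\mathbb EN_j\ge n/4$.

By (2), each of these blocks would use a corner with gap at least $\tau$. Lemma 1(b) and the Cauchy–Schwarz inequality give
$$\mathcal D\ge\sum_{j\le W}\frac{\tau^2\,\mathbb EN_j^2}{2nK}\ge\frac{\nu^2h^2}{512\,WnK}.$$

*Case 3: with probability at least $1/2$, $J>W$.* Let $j\le\min\{J,W\}$. By Lemma 1(a), before iteration $j$ the vector $w$ has moved by at most
$$R=\sqrt{2W\Pi}=\frac h{4\sqrt{nK}}.$$
Using the gaps in the fixed initial state, define $x_i=g_i-D_iR$ and $I=\{i:x_i\ge\tau\}$. Then
$$\sum_{i\in I}x_i\ge h-R\sqrt{nC}-n\tau\ge h/2.$$

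By Lemma 1(c), a block $i\in I$ has gap at least $x_i$ until it is first selected. That selection would be heavy, so it does not occur before $j$. If a refresh precedes one of the iterations $1,\dots,j$, we thus have $g_i\ge x_i$ and $\bar g_i\ge x_i$ at iteration $j$. The quantity (2) is then at least $Fx_i$.

Such a refresh has probability $1-(1-1/P)^j\ge j/(2P)$, independently of $J$. Lemma 1(b) gives
$$\mathcal D\ge\sum_{j\le W}\frac12\cdot\frac j{2P}\cdot\frac{F^2h^2}{8nK}\ge\frac{F^2W^2h^2}{64\,PnK}.$$

By (3), all three cases give $\mathcal D\ge Wh^2/(\Gamma nK)$ with $\Gamma=2^{11}(P/\nu)^{2/3}/F^2$. Apply Lemma 1(d) to $\lfloor k/W\rfloor$ stretches of length $W$. ∎

## C. An example on which caching is slow

**General idea.** Two groups of blocks, the *carriers*, hold the gap in turn. Each carrier has one useful *far* corner. A refresh forces a few carriers of one group to move to their far corners. This transfers the gap to the other group, which keeps hitting poor *near* corners until the next refresh.

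One more block, the *driver*, switches back and forth as the gap changes sides. Each switch slightly perturbs all carriers, which keeps their cache gaps above the global threshold.

### C.1. Explicit construction

Set
$$\Lambda=\ln n,\qquad \delta=n^{-1/3},\qquad m=\lfloor n^{2/3}/\Lambda\rfloor,\qquad M^2=\Lambda^3,\qquad c=\frac F{2-F}\le\frac13.$$
There are $m$ carriers in each group $\sigma\in\{+1,-1\}$. Take orthonormal vectors $u$, $v$, and $e_i,e_i'$ for each carrier $i$. Let $p_i=e_i'+4\delta v$. A carrier $i$ of group $\sigma$ has six corners.

| Corner | Vector $a$ | Loss $b$ |
|---|---|---|
| start | $-\frac3Me_i$ | $0$ |
| plain $\pm$ | $\pm Me_i$ | $3$ |
| tilted $\pm$ | $(1-\frac1\Lambda)Me_i\pm p_i$ | $3$ |
| far | $\sigma u+\frac\delta{2M}e_i$ | $\frac92+\frac34\delta$ |

The plain and tilted corners are the near corners. One carrier of group $+1$, the *timer*, uses $M_*=\Theta(M)$ in place of $M$, where
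$$\Big(\frac1c-\frac13\Big)M_*^2=\Big(\frac2{5c}-\frac13\Big)M^2. \tag{4}$$
All formulas for the timer are read with this substitution.

The driver has the start corner $(\frac12u,0)$ and two further corners,
$$\big(u+t(\tfrac12u+\tfrac14v),\ 3\big),\qquad t=\pm1.$$
The remaining $n-2m-1$ blocks are *idle*: their only corner is $(0,0)$.

**Realization as an SSVM.** Place every block at its start corner. Direct substitution shows that every other corner then has a positive gap. Subtract the start vector from all vectors of its block, and replace each loss by this initial gap. The objective changes by a constant and all gaps are preserved. The start corners become ground truths $(0,0)$, and all other losses are positive. We analyze the problem in the original coordinates.

### C.2. Scores

A carrier is *live* until the oracle returns its far corner in a miss, and is *spent* afterwards. For a live carrier, write
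$$w_i=\frac XMe_i+\delta\xi\,p_i,\qquad \ell_i=3-\rho,\qquad r=\langle w,p_i\rangle.$$
Initially $(X,\xi,\rho)=(-3,0,3)$. Define $z=\langle w,u\rangle$ and the *slope* $s_\sigma=\frac32-\sigma z$ of group $\sigma$. Initially $z=\frac12$.

Subtracting $3$ from all scores of a carrier gives its *reduced scores*:
$$\begin{aligned}
\text{plain }\pm:&\quad \mp X,\\
\text{tilted }\pm:&\quad -X+X/\Lambda\mp r,\\
\text{far}:&\quad s_\sigma+\tfrac34\delta-\delta X/(2M^2),\\
\text{start}:&\quad -3+3X/M^2,\\
\text{current point, if live}:&\quad -\rho-X^2/M^2-\delta\xi r.
\end{aligned}\tag{5}$$

Let $t$ be the position of the driver, with $t=0$ at its start corner. Suppose that the spent carriers sit at their far corners and that $|\xi|\le2$ for all live carriers. Since $m\delta^2\le1/\Lambda$,
$$\langle w,v\rangle=t/4+O(1/\Lambda),\qquad r=\delta\big(t+\xi+O(1/\Lambda)\big). \tag{6}$$

**Lemma 2.** *Under these conditions:*

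*(a) A spent carrier with $s_\sigma\ge0$ does not move. A step towards the far corner with $s_\sigma\ge1$ is a full step. It lowers $s_\sigma$ by one and raises $s_{-\sigma}$ by one.*

*(b) If $z=\frac12$ and $t=0$, a selected driver moves to $t=-1$. If $tz\le-\frac12$, it does not move. If $tz=\frac32$, it moves to $-t$, and $z$ changes by $-t$.*

*Proof.* At the far corner, $X=\delta/2$ and $|r|\le(1+o(1))\delta$. By (5), the near corners have reduced score at most $(\frac12+o(1))\delta$. So the far corner is best when $s_\sigma\ge0$. A line search towards a corner takes a full step if that corner is still best at the endpoint. This proves (a).

The driver's corner $t'$ has score $3-z-t'(z/2+\langle w,v\rangle/4)$. By (6), when $\frac12\le|z|\le\frac32$, its best corner is $t'=-\operatorname{sign}z$. In both stated moves, the target is best before and after the move. If the target is not cached, the cache gap is zero and the oracle supplies it. ∎

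## D. Proof of Theorem 3 (lower bound for BCFW with caching)

We first record properties of the random selections. The rest of the proof is deterministic. All asymptotic estimates are uniform over the carriers and iterations considered.

### D.1. Properties of the selections

Let $N=n^{2/3}/\Lambda^2$, and consider the first $\lfloor Nn\rfloor$ iterations. A *window* consists of $\lceil n\Lambda^2\rceil$ consecutive iterations among them.

The refreshes divide the run into *periods*. Let $\pi_j=\pm1$ be the parity of the period containing iteration $j$. Let $\bar t_j$ be the value of $\pi$ at the last selection of the driver before $j$, or $1$ if there is none. A selection of a carrier is *odd* if it is that carrier's first, third, fifth, and so on in the whole run.

**Lemma 3.** *With probability $1-o(1)$, these iterations meet at most $2N$ periods, and the following hold.*

*(E1) Each carrier and the driver are selected $(1+o(1))\Lambda^2$ times in every window, and at most $\Lambda^2$ times in every period.*

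*(E2) For each carrier and window, the sum of $\bar t$ over its odd selections is $O(\Lambda^{7/4})$.*

*(E3) Fix a carrier and a value of $(\pi,\bar t)$. Any $\lceil\Lambda^2\rceil$ consecutive periods include one in which the carrier's first selection is odd and occurs with this value.*

*(E4) Suppose that a group has at least $m/2$ live carriers at the start of a period. Among these carriers and the driver, list those selected during the period, in order of first selection. The list has at least three entries, and the driver is neither among the first three nor last.*

*Proof.* The number of periods and (E1) follow from Chernoff bounds. For the last assertion of (E1) under the random schedule, the number of selections of a block in a period has a geometric tail with rate depending only on $T$.

*(E2).* We use Freedman's (1975) inequality. A sum of martingale differences bounded by $R$, with total conditional variance at most $V$, exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2V+2Rx))$.

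All martingale differences below are $O(1)$ and have conditional variance $O(1/n)$. Their sums over a window are therefore $O(\Lambda^{7/4})$, except with probability $e^{-\Omega(\Lambda^{3/2})}$. Call such quantities *small*. The exceptional probability allows a union bound over all carriers and windows.

The sum $\frac1n\sum\pi_j$ is small. For the periodic schedule, its absolute value is at most $T$. For the random schedule, $\frac T2(\pi_{j+1}-\pi_j)+\pi_j/n$ is a martingale difference. Next, $\bar t_{j+1}-\bar t_j-(\pi_j-\bar t_j)/n$ is a martingale difference, so $\frac1n\sum\bar t_j$ is small.

Now condition on the refresh times and on the driver's selections, which fixes $\bar t$. Delete the driver's $O(\Lambda^2)$ iterations from the window. The carrier is selected in each remaining iteration independently with probability $1/(n-1)$. Let $q_j=1$ if its next selection is odd, and $q_j=-1$ otherwise. The sum in (E2) differs by a small martingale sum from
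$$\frac1{2(n-1)}\sum_j(1+q_j)\bar t_j.$$
Finally, $q_{j+1}=(1-\frac2{n-1})q_j+d_j$ with martingale differences $d_j$. Unrolling this recursion gives $\frac1n\sum q_j\bar t_j=O(1)+\sum c_jd_j$, with fixed coefficients $|c_j|\le1$. This is small too.

*(E3).* Among three consecutive periods, the second or the third has the required parity. In the period before it, require a selection of the driver and an even total count for the carrier at the end. In the period itself, require the carrier's first selection to follow the driver's (for $\bar t=\pi$) or precede it (for $\bar t=-\pi$). Whatever the earlier history, this has probability at least a positive constant depending on $T$. A given instance of (E3) thus fails with probability $e^{-\Omega(\Lambda^2)}$, and a union bound applies.

*(E4).* Condition on the history before the period. The expected time to select three distinct blocks from this set is $O(n/m)$. Under either schedule, the period ends earlier with probability $O(n/(mP))=O(1/m)$. By symmetry, the driver occupies one of the four forbidden positions with probability at most $8/m$. The total failure probability is $O(N/m)=o(1)$. ∎

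From now on, assume the conclusions of Lemma 3. Let $B=\Lambda^{1/5}$. We prove the following invariant by induction on the iterations.

> **(H)** Every live carrier has $|\xi|\le2$. Every live carrier with $\rho\le B\delta$ has both tilted corners in its cache and satisfies $|\xi|\le1/20$.

Sections D.2 and D.3 describe the run for as long as (H) holds. In particular, they show that all far steps and driver steps are those of Lemma 2, so that (6) remains valid. Section D.4 shows that (H) cannot fail.

### D.2. Steps towards near corners

Below, $E$ denotes any term of size $O((\rho+\delta)/\Lambda)$.

**Lemma 4.** *While (H) holds, each live carrier has the following properties.*

*(a) Its first two steps are misses that store the two plain corners. Odd steps start from $X=-\rho+E$ and use plain $+$ or a tilted corner. Even steps use plain $-$.*

*(b) The reduced score of its best near corner is at least $0.9\delta$ and equals $\rho+o(1)$. The gap of this corner lies in $[0.9,1.1]\cdot(2\rho+\delta)$ and equals $2\rho+o(1)$. After two steps, the same gap estimates hold for the cache gap.*

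*(c) Each step multiplies $\rho$ by $1-O(M^{-2})$. If $\rho\ge B\delta$, it adds $(2+o(1))/M^2$ to $1/\rho$.*

*(d) A plain step shrinks $\xi$ towards zero. A tilted step occurs only if $\rho=O(\Lambda\delta)$, and changes $\xi$ by*
$$-\operatorname{sign}(r)\,\frac{2\rho+|r|+E}{\delta M^2}.$$

*Proof.* We use induction on the carrier's steps. By (5), a step towards a near corner with reduced score $x=O(\rho+\delta)$ has gap $G=\rho+x+E$. Its direction has squared length $(1+O(1/\Lambda))M^2$. Thus
$$\gamma=\frac{G+E}{M^2},\qquad X^{\rm new}=X\pm G+E,\qquad \rho^{\rm new}=(1-\gamma)\rho,$$
with the minus sign exactly for plain $-$. Substituting (5),
$$X^{\rm new}=\begin{cases}-\rho+E&\text{after plain }-,\\ \rho+E&\text{after plain }+,\\ \rho\mp r+E&\text{after tilted }\pm.\end{cases}\tag{7}$$
The old value of $X$ cancels, so the errors do not accumulate.

The cache gap is zero at the first step. It is also zero at the second, because the first line search ends inside its segment and involves only the private vector $e_i$. Both steps are misses. If the carrier stays live, (5) shows that they return plain $+$ and plain $-$.

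Suppose that $\rho>B\delta$, so that $r=o(\rho)$. By (7), $X$ alternates between $-(1+o(1))\rho$ and $(1+o(1))\rho$. The corners listed in (a) have gap $(2+o(1))\rho$, and the other near corners have gap $o(\rho)$. Plain $+$ is cached, so tilted $\pm$ is used only if $\mp r\ge|X|/\Lambda$. This determines its sign and forces $\rho=O(\Lambda\delta)$.

Suppose that $\rho\le B\delta$. By (E1), the driver left its start corner long before. Then (H) and (6) give $0.94\delta\le|r|\le1.06\delta$. At an odd step, the tilted corner with sign $-\operatorname{sign}r$ is cached and is the best near corner. Its reduced score is $\rho+|r|+E$. By (7), at the following even step plain $-$ is the best near corner, with the same reduced score up to $E$. An even step immediately after $\rho$ crosses $B\delta$ still has $r=o(\rho)$, and is covered by the previous case.

These estimates give (a)–(c). Part (d) follows because $\xi^{\rm new}=(1-\gamma)\xi$ after a plain step, and $\xi^{\rm new}=(1-\gamma)\xi\pm\gamma/\delta$ after tilted $\pm$. ∎

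We note two consequences. By (E1) and Lemma 4(c), $\rho$ changes by a factor $1-o(1)$ within a period. Also, all block gaps are $O(1)$ and the idle gaps are zero. After the first refresh, the global threshold is therefore $O(m/n)=o(\delta)$. Every live carrier that has made two steps passes this threshold, so only its local threshold matters.

### D.3. Steps towards far corners

**The initial phase.** At first $s_{+1}=1$ and $s_{-1}=2$. The driver moves to $t=-1$ within the first window, without changing $z$.

Before the first refresh, and during a carrier's first two steps, $\rho=3-o(1)$. By Lemma 4(b), misses at these times return near corners. Afterwards, until the first far step, a carrier has
$$\hat g_i=2\rho+o(1),\qquad \bar g_i=\rho+\max\{\rho,s_\sigma\}+o(1).$$
Up to an error $o(1)$, it therefore hits when $\rho>cs_\sigma$ and misses when $\rho<cs_\sigma$.

After $j$ steps in this phase, $1/\rho=\frac13+(2+o(1))j/M^2$. The timer reaches $\rho=c+o(1)$ after $\Theta(\Lambda^3)$ steps. By (E1) and (4), all other carriers then have $\rho=(\frac52+o(1))c$, which exceeds $2c$. So they are still hitting when the timer misses. The timer receives its far corner because $c<1$.

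By Lemma 2, we now have $z=\frac32$, $s_{+1}=0$ and $s_{-1}=3$. All live carriers hit for the rest of this period. From now on,
$$\rho\le(\tfrac52+o(1))c\quad\text{for all live carriers}. \tag{8}$$

**Later periods.** Suppose that a period starts with $s_\sigma=3$ and $s_{-\sigma}=0$, and that each group has at least $m/2$ live carriers.

If a live carrier's gap is recorded at slope zero, its best corner is near, by (5) and Lemma 4(b). Thus $\bar g_i\le1.1(2\rho+\delta)$. Since $F\le\frac12$, this carrier hits until the next refresh, whatever its slope becomes. This applies to all live carriers of group $-\sigma$.

A live carrier of group $\sigma$ has $\bar g_i=3+\rho+o(1)$. By (8), its first selection in the period is a miss. If $s_\sigma\ge1$ at that time, it receives its far corner, since $\rho\le\frac56+o(1)$. If $s_\sigma=0$, it receives its best near corner and then hits for the rest of the period.

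Now apply (E4) and Lemma 2. The first three carriers in the list take full far steps, giving $s_\sigma=0$ and $\sigma z=\frac32$. If the driver is selected in the period, it ends at $t=-\sigma$. If it moves to get there, $s_\sigma$ becomes $1$. The next carrier in the list then takes a far step and restores $s_\sigma=0$. No other step changes $z$.

The period thus spends at most four carriers and ends with the roles of the groups exchanged. At most $8N+1=o(m)$ carriers are spent in total, so the argument applies to every later period. Once the driver has been selected in one of these periods, $t=\pm\bar t$ with a fixed sign.

### D.4. The invariant persists

**Boundedness.** By Lemma 4(d), a tilted step changes $\xi$ by $O(\Lambda^{-2})$. By (6), its direction is $-\operatorname{sign}(t+\xi+o(1))$. Hence $|\xi|\le1+o(1)$ at all times.

**Both tilted corners enter the cache.** By Lemma 4(c), a carrier makes at least $n^{1/3}$ steps while $\rho$ falls from $3B\delta$ to $2B\delta$. This happens long after the initial phase. By (E1), it takes more than $\lceil\Lambda^2\rceil$ full periods.

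Suppose that tilted $+$ is not cached, so that $\xi\le0$. By (E3), one of these periods starts with slope $3$ for the carrier's group, and the carrier's first selection in it is odd and has $t=-1$. This selection is a miss. If the carrier stays live, it receives its best near corner. That corner is tilted $+$, because $-r\ge(1-o(1))\delta>|X|/\Lambda$. The argument for tilted $-$ is symmetric.

**The coordinate $\xi$ becomes and stays small.** Suppose that $\rho\le2B\delta$, so that both tilted corners are cached. Consider a window throughout which $\xi\ge1/40$.

At an odd step with $t=1$, we have $r=\delta(1+\xi+o(1))$, and tilted $-$ is used. At an odd step with $t=-1$, we have $|r|=\delta(1-\xi+o(1))$. In both cases, Lemma 4(d) and $E/\delta=o(1)$ give
$$M^2(\xi^{\rm new}-\xi)\le-t\,(2\rho/\delta+1)-\xi+o(1).$$
Even steps do not increase $\xi$.

Within the window, $\rho/\delta=O(B)$ varies by $o(1)$, and there are $(\frac12+o(1))\Lambda^2$ odd steps. By (E2), the total change in $\xi$ is at most
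$$\frac{O(B\Lambda^{7/4})-(\frac1{80}-o(1))\Lambda^2}{M^2}\le-\frac1{100\Lambda}. \tag{9}$$
A symmetric bound holds when $\xi\le-1/40$ throughout a window.

Consequently $|\xi|$ falls below $1/40$ within $O(\Lambda)$ windows. This happens before $\rho$ reaches $B\delta$, which takes at least $n^{1/3}$ steps.

Afterwards $|\xi|$ cannot exceed $1/20$. Indeed, $\xi$ varies by only $O(B/\Lambda)=o(1)$ within a window. The window ending at the first such excess would have $|\xi|\ge1/40$ throughout, with a net increase of $|\xi|$. This contradicts (9), and (H) follows.

### D.5. Suboptimality and curvature

Placing every carrier at its far corner gives $\|w\|=O(1)$ and total loss $(9+o(1))m$. No feasible point has a larger total loss, up to $O(1)$. Hence $\min f=-(9+o(1))m$. The initial value of $f$ is $o(m)$, so $h_0=(9+o(1))m$.

During the first $\lfloor Nn\rfloor$ iterations, only $o(m)$ carriers are spent. The total loss is therefore at most $(6+o(1))m$, and
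$$h_k\ge(3-o(1))m\ge h_0/4.$$
By (E1), a fraction $1-o(1)$ of the iterations select idle blocks, and all of these are misses. This proves part (a).

Finally, $C=O(mM^2)=O(h_0\ln^3n)$, and part (b) follows from Theorem 1. ∎
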